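# OCCAM'S RAZOR, TRIMMED

Claude

*Autonomous unpublished manuscript*

We give a four-sentence proof of the theorem of Blumer, Ehrenfeucht, Haussler and Warmuth (1987) that an Occam-algorithm, given independent and error-free observations, is a polynomial learning algorithm. The proof keeps the classical counting of hypotheses and replaces the calculation that follows it by the inequality 2 < e. It yields the full sample size bound, with a constant that does not depend on the parameters of the algorithm.

*Keywords:* Machine learning, Occam's Razor, polynomial learnability, sample size

> "It is futile to do with more what can be done with fewer"
> William of Occam, c. 1323

## 1. Introduction

A short explanation that fits many observations is unlikely to fit them by accident. Blumer, Ehrenfeucht, Haussler and Warmuth [1] turned this principle into a theorem about Valiant's model of learning [8], improving earlier estimates of Pearl [7]. They showed that a class of functions is polynomially learnable if any $m$ observations of an $n$-bit function in the class can be fitted, in polynomial time, by a hypothesis of at most $n^c m^\alpha$ bits, where $c\ge1$ and $0\le\alpha<1$ are constants.

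The simplest earlier proofs known to us are the original one and that of Kearns and Vazirani [4, Chapter 2]. Both have two stages. The first bounds the probability of failure for a finite set of hypotheses (see [3, Theorem 3.2] for a recent account). The second solves for the sample size. Since the number of hypotheses itself grows with $m$, this is done by dividing an exponent into halves, one to pay for the hypotheses and one to pay for the confidence. Other treatments use Kolmogorov complexity [5] or weights on the hypotheses [6] to obtain more general statements.

We show that the second stage can be dispensed with. If $\varepsilon$ is the permitted error, the term $(n^c/\varepsilon)^{1/(1-\alpha)}$ in the theorem is exactly the sample size at which $n^cm^\alpha=\varepsilon m$. From that point on, about $2^{\varepsilon m}$ hypotheses can be produced, and each inaccurate one fits the sample with probability at most $e^{-\varepsilon m}$. The gap between 2 and $e$ then supplies the confidence.

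The counting idea is that of [1], and we claim no new probabilistic principle. Our contribution is the shorter derivation and the absolute constant that comes with it. We have not seen this derivation elsewhere, although so elementary an observation may have been made before.

## 2. The Razor in one step

We work in the setting of [1]. Let $H$ be a class of functions, called *hypotheses*, from a countable domain $X$ into a finite set. Fix an encoding of $H$ by binary strings, in which each string represents at most one function. The *complexity* of a hypothesis is the length of its shortest representation.

A *sample of size $m$* of $f\in H$ is a sequence of *observations* $(x_1,f(x_1)),\dots,(x_m,f(x_m))$. A hypothesis $h$ is *consistent* with it if $h(x_i)=f(x_i)$ for all $i$. The points $x_i$ are drawn independently from an arbitrary distribution $P$ on $X$, and the *error* of $h$ is $P\{x:h(x)\ne f(x)\}$. Throughout, $0<\varepsilon,\delta<1$ and $n\ge1$.¹

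The class $H$ is *polynomially learnable* if some polynomial-time algorithm maps samples to consistent hypotheses in $H$ and, for every $P$ and every $f\in H$ of complexity at most $n$, achieves error at most $\varepsilon$ with probability at least $1-\delta$. The sample size must depend only on $n$, $1/\varepsilon$ and $1/\delta$, and be polynomial in them.

**2.1. Definition** ([1]). Let $c\ge1$ and $0\le\alpha<1$ be constants. An *Occam-algorithm* for $H$ takes any sample of size $m$ of any $f\in H$ of complexity at most $n$ and returns a consistent hypothesis in $H$ of complexity at most $n^cm^\alpha$. Its running time is polynomial in the length of the sample.

The following is Theorem 2.3 of [1], with an explicit constant in place of the $O$-notation.

**2.2. Theorem.** *Suppose that an Occam-algorithm for $H$ with parameters $c$ and $\alpha$ receives $m$ independent observations of a function $f\in H$ of complexity at most $n$, where*

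$$
m\ \ge\ \max\left\{\left(\frac{n^c}{\varepsilon}\right)^{1/(1-\alpha)},\ \ \frac1\varepsilon\,\log_{e/2}\frac2\delta\right\}. \tag{1}
$$

*Then, whatever $f$ and $P$ may be, its output has error at most $\varepsilon$ with probability at least $1-\delta$. The least integer $m$ satisfying (1) is at most*

$$
4\left(\frac{\ln(1/\delta)}{\varepsilon}+\left(\frac{n^c}{\varepsilon}\right)^{1/(1-\alpha)}\right), \tag{2}
$$

*so $H$ is polynomially learnable.*

**Proof.** With $k=\varepsilon m$, condition (1) says precisely that

$$
n^cm^\alpha\le k\qquad\text{and}\qquad 2^{k+1}e^{-k}\le\delta .
$$

The output is therefore one of the hypotheses of complexity at most $k$, which number at most $1+2+\dots+2^{\lfloor k\rfloor}<2^{k+1}$. By independence, each of these whose error exceeds $\varepsilon$ is consistent with the sample with probability at most $(1-\varepsilon)^m\le e^{-k}$. Since the output is consistent, adding these probabilities shows that its error exceeds $\varepsilon$ with probability at most $2^{k+1}e^{-k}\le\delta$.

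To check the constant in (2), call the first entry of the maximum $A$, and note that $A\ge1/\varepsilon>1$. Since $\ln(e/2)>1/4$ and $\ln2<3/4$, the second entry is at most $3/\varepsilon+4\ln(1/\delta)/\varepsilon$. Both entries are thus at most $3A+4\ln(1/\delta)/\varepsilon$, and rounding up adds less than $A$. □

For $\alpha=0$, the bound (2) becomes $4(n^c+\ln(1/\delta))/\varepsilon$. More generally, the expression $n^cm^\alpha$ enters the proof only through the inequality $n^cm^\alpha\le\varepsilon m$. Thus any algorithm that always returns a consistent hypothesis of at most $\varepsilon m$ bits on samples of $f$ of size $m$ fails with probability at most $2(2/e)^{\varepsilon m}$. This includes randomized algorithms, because the estimate covers all short consistent hypotheses at once.

We close this section by comparing (1) with the sample size used inside the proof in [1], namely

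$$
m\ \ge\ \max\left\{\left(\frac{2n^c\ln2}{-\ln(1-\varepsilon)}\right)^{1/(1-\alpha)},\ \ \frac{2\ln(1/\delta)}{-\ln(1-\varepsilon)}\right\}. \tag{3}
$$

This corresponds to defining $k$ by $4^{-k}=(1-\varepsilon)^m$, which is the division into halves mentioned in Section 1.² Neither bound is always the smaller. The coefficient of $\ln(1/\delta)/\varepsilon$ is about $3.26$ in (1) and less than $2$ in (3). On the other hand, the first entry of (3) is $\rho^{1/(1-\alpha)}$ times that of (1), where

$$
\rho=\frac{2\varepsilon\ln2}{-\ln(1-\varepsilon)} .
$$

The numerator is linear in $\varepsilon$, the denominator is strictly convex, and they agree at $0$ and at $1/2$. Hence $\rho>1$ for every $\varepsilon<1/2$, and the extra factor grows exponentially in $1/(1-\alpha)$. So (3) has the order stated in [1] for each fixed $\alpha$, which is all that is required there, while (1) has that order uniformly in $\alpha$.

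## 3. Open problems

The proof still counts short strings and adds their probabilities. The content of this step cannot be escaped altogether. Encode each member of a class of $r\ge2$ hypotheses with $n=\lceil\log_2r\rceil$ bits, and take $c=1$ and $\alpha=0$. The sample size statement of Theorem 2.2, in which running time plays no part, then gives the classical bound $O((\ln r+\ln(1/\delta))/\varepsilon)$ for every rule that chooses a consistent hypothesis from the class. Is there a proof of this bound that is simpler than adding $r$ probabilities? We know of none.

It was also asked in [1] whether polynomial learnability implies the existence of an Occam-algorithm. Board and Pitt [2] proved such a converse, allowing randomized algorithms, for classes closed under exception lists, and their result was sharpened in [5]. The argument given here does not bear on how far that closure assumption can be weakened.

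---

¹ If $n=0$, both $f$ and the output of an Occam-algorithm are represented by the empty string, so they are equal and there is nothing to prove.

² With this $k$, condition (3) reads $n^cm^\alpha\le k$ and $2^k4^{-k}\le\delta$. The count $2^k$ used in [1] is valid for prefix-free encodings. The count $2^{k+1}$ used here covers all encodings, and accounts for the $2/\delta$ in (1).
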